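# Why Zeroth-Order Learning Can Forget Almost as Little as Possible: A Curvature Memory Theory

Claude

*Autonomous unpublished manuscript*

## Abstract

A continual learner that fits a new task must incur some minimum loss on the old one, and attaining that minimum requires the old task's curvature. Zeroth-order (ZO) training has been analyzed as a method with no access to this curvature. We show that in a wide two-layer linear block, ZO acquires it. The smoothing bias and the sampling noise of the two-point estimator balance when the Gram matrix of the hidden weights is proportional to the inverse retention curvature. Later training is then preconditioned by that inverse.

Take any scalar-output least-squares task followed by any convex quadratic task. In the limit of large width and then long training on the first task, ZO fits the second exactly and forgets at most **9/8** times as much as an oracle holding all the old data. The constant is sharp and does not depend on dimension, conditioning or task similarity. If the tasks have a common solution, forgetting vanishes. Gradient descent and zero-smoothing gradient shaping in the same network lose a factor $(\kappa+1)^2/4\kappa$ in the worst case at condition number $\kappa$, and no curvature-agnostic rule does better. We also treat early stopping, multiple outputs and task streams, and show that in a diagonal network ZO reproduces the penalty of elastic weight consolidation.

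## 1 Introduction

Continual learning requires a model to fit new data while disturbing its earlier predictions as little as possible. The standard remedies record which directions are fragile, through Fisher penalties [1, 2], stored subspaces [3, 4] or a natural-gradient metric [5]. Forward-pass methods such as MeZO [6] keep no such record, yet they have been reported to forget less than first-order (FO) training [7, 8].

Shu, Mu and Dai [9] explain one step of this effect. At equal expected squared step length, a ZO step sees a more isotropic version of the retention curvature $H$ than an FO step does. They also name a full-information reference, the whitening shape proportional to $H^{-1/2}$, and set it aside because ZO does not know $H$. Appendix A discusses other earlier work.

What remains open is the comparison at equal performance on the new task. A fixed quadratic model cannot favor ZO there. With deterministic step sizes the mean ZO iterate follows gradient descent, so by Jensen's inequality randomization can only raise both expected losses. Any advantage must come from a change in the model's geometry during training.

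We identify such a change. When the predictor is a product of two wide matrices, finite smoothing shrinks each hidden unit along the inputs that the current task uses, while sampling noise spreads each unit equally in all directions. At equilibrium the first layer *is* the whitening reference of [9]. The next task is therefore learned in a metric close to that of the old loss, although the algorithm stores no data and estimates no curvature.

We establish four results. First, we derive the large-width dynamics of the discrete two-point algorithm, with both layers trained and with fixed query count and smoothing radius (Theorem 3.1). Second, we prove that these dynamics converge globally to inverse curvature (Theorem 4.2). Third, and mainly, we bound forgetting by a sharp constant times the oracle's (Theorem 4.3), and extend the comparison to every level of new-task loss (Theorem 4.4). Fourth, we show that the guarantee fails without smoothing, and carry the mechanism over to streams and diagonal networks.

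## 2 Forgetting at Matched Plasticity

We compare learners by their historical loss once they have reached the same incoming loss. This removes smaller steps and incomplete fitting as explanations of retention.

### 2.1 From a Linear Predictor to a Factorized Block

The parameters are $\theta=(V,W)\in\mathbb R^{m\times k}\times\mathbb R^{m\times d}$, initialized with independent $\mathcal N(0,1)$ entries. They define the predictor

$$M(\theta)=V^\top W/\sqrt m\in\mathbb R^{k\times d}.$$

An example is a width-$m$ adapter and a $k$-output head on arbitrary frozen features. All tasks share both factors. We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Frobenius inner product and norm.

A *task* is a finitely supported distribution of mini-batch losses $\ell_\xi(M)$. Each is a convex quadratic that is bounded below, with Hessian $H_\xi$. The task's excess loss is

$$\ell(M)=\mathbb E\ell_\xi(M)-\min\mathbb E\ell_\xi=\tfrac12\langle M-Y,H(M-Y)\rangle ,$$

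where $Y$ is a minimizer and $H=\mathbb EH_\xi\ne0$ is a positive semidefinite operator on $\mathbb R^{k\times d}$. A *least-squares task* has $H(X)=X\Sigma$, where $\Sigma\succeq0$ is the second-moment matrix of the features. For $k=1$ every task has this form.

### 2.2 The Oracle as the Comparison Object

Let $\mathcal L$ be the historical excess loss and $f$ the incoming one. Define

$$\mathrm{OPT}(e)=\inf\{\mathcal L(M):f(M)\le e\},\qquad \mathrm{OPT}=\mathrm{OPT}(0).$$

No learner reaching incoming loss $e$ can have historical loss below $\mathrm{OPT}(e)$, even with unlimited replay.

At the other extreme, call a rule *curvature-agnostic* if it maps the current predictor and the incoming task, possibly at random, to a minimizer of $f$.

**Proposition 2.1 (Cost of Unknown Curvature).** *Let $k=1$, $d=2$, $\kappa\ge1$ and $a=(\kappa-1)/(\kappa+1)$. Consider*

$$\mathcal L_\pm(M)=\tfrac12(M_1^2\pm2aM_1M_2+M_2^2),\qquad f(M)=\tfrac12(M_1-1)^2. \tag{1}$$

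*Both historical Hessians have condition number $\kappa$. Starting from $M=0$, every curvature-agnostic rule has expected historical loss at least $\frac{(\kappa+1)^2}{4\kappa}\mathrm{OPT}$ for one of the two signs.*

A ratio that is bounded independently of $\kappa$ therefore requires information about the historical curvature. The factors $(V,W)$ have room to hold this information while their product stays fixed.

## 3 The ZO Dynamics at Large Width

### 3.1 From Finite Differences to an Update Rule

At step $t$, draw a mini-batch $\xi$, standard Gaussian directions $z_1,\dots,z_q$ and standard Gaussian scalars $\zeta_1,\dots,\zeta_q$, all independently. The two-point update [10] is

$$D_i=\frac{\ell_\xi(M(\theta_t+\mu z_i))-\ell_\xi(M(\theta_t-\mu z_i))}{2\mu}+\sigma\zeta_i,\qquad \theta_{t+1}=\theta_t-\frac{h_t}{mq}\sum_{i=1}^qD_iz_i. \tag{2}$$

Here $\sigma\ge0$ models evaluation noise. For $\mu=0$ the quotient means the directional derivative, which gives the zero-smoothing shape of [9]. We use two step rules.

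- **Fixed:** $h_t=h$.
- **Normalized** (for $\mu>0$): $h_t=h/\sqrt{\hat u_t}$, where $\hat u_0=1$, $\hat u_{t+1}=(1-\alpha)\hat u_t+\frac\alpha q\sum_iD_i^2$ and $\alpha=m^{-3/2}$.

The normalized rule is RMSProp with a single scalar of state. Neither rule is told when the task changes. The tasks and the numbers $k,d,q,\mu,\sigma$ and $h>0$ stay fixed as $m\to\infty$.

### 3.2 From Single Steps to Two Time Scales

The factors affect learning through their Gram matrices and the associated tangent kernel:

$$A=\frac{V^\top V}{m},\quad C=\frac{W^\top W}{m},\quad G=\operatorname{diag}(A,C),\quad K_G(X)=AX+XC.$$

A task affects the factors through the partial traces of its Hessian:

$$(H_{\rm out})_{ab}=\sum_lH_{al,bl},\qquad (H_{\rm in})_{ll'}=\sum_aH_{al,al'},\qquad \Lambda=H^\flat=\operatorname{diag}(H_{\rm out},H_{\rm in}).$$

For a least-squares task, $\Lambda=\operatorname{diag}((\operatorname{tr}\Sigma)I_k,\,k\Sigma)$. The map $\flat$ is defined in the same way for every self-adjoint operator, and it preserves the semidefinite order.

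With $n_\xi=\nabla\ell_\xi(Y)$, put

$$B=\mathbb E[\mu^4H_\xi^2+n_\xi\otimes n_\xi],\qquad u(G)=\sigma^2+\operatorname{tr}(BK_G)=\sigma^2+\operatorname{tr}(B^\flat G).$$

The number $u(G)$ is the limiting variance of $D_i$ at a minimizer. For $\mu>0$ and $G\succ0$ it is positive even with exact full-batch evaluations, so ZO keeps moving after the task is fitted.

Set $\bar h=h$ for the fixed rule and $\bar h=h/\sqrt{u(G)}$ for the normalized rule. The limiting equation is

$$\frac{dG}{d\tau}=\Phi(G,\bar h),\qquad \Phi(G,\bar h)=-\bar h\mu^2(\Lambda G+G\Lambda)+\frac{\bar h^2}{q}u(G)\,I. \tag{3}$$

Finally, let $\Pi_j^K(M)$ be the minimizer of task $j$ closest to $M$ in the norm $\langle\cdot,K^{-1}\cdot\rangle^{1/2}$.

**Theorem 3.1 (Two-Time-Scale Law).** *Fix finitely many tasks and times $0=\tau_0<\tau_1<\cdots$. Run (2) on task $j$ for $t_{j-1}\le t<t_j$, where $t_j=\lfloor\tau_jm^2\rfloor$. Let $G(\tau)$ solve (3) with $G(0)=I$ and the coefficients of the current task. This solution exists and is positive definite. As $m\to\infty$, the following hold in probability.*

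1. *$\max_t|G_t-G(t/m^2)|\to0$, and $\max_t|M_t|$ is bounded.*
2. *$\ell_j(M_{t_j})\to0$ for each $j$.*
3. *Let $j\ge2$, $t=t_{j-1}$ and $K=K_{G(\tau_{j-1})}$. If $n_m/m\to\infty$ and $n_m/m^2\to0$, then*
$$M_{t+n_m}-\Pi_j^K(M_t)\to0.$$
4. *In the same notation, let $h_*$ be the value of $\bar h$ at the end of task $j-1$. For each fixed $x\ge0$,*
$$M_{t+\lfloor xm\rfloor}-Y_j-e^{-xh_*KH_j}(M_t-Y_j)\to0.$$

A new task is thus fitted in order $m$ steps, in the metric left behind by earlier training. The metric itself changes only over order $m^2$ steps.

## 4 Why ZO Can Forget So Little: Curvature Memory

### 4.1 The Weights Store Inverse Curvature

The first term of (3) comes from smoothing and contracts $G$ along curved directions. The second comes from sampling noise and expands $G$ isotropically. They balance under the following condition.

**Assumption 4.1 (Consolidating regime).** We have $\mu>0$, and one of the following holds:

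- the rule is normalized, with arbitrary $h>0$, $q\ge1$ and $\sigma\ge0$;
- the rule is fixed, $\sigma>0$, and the historical task satisfies $h\operatorname{tr}(B^\flat\Lambda^{+})<2q\mu^2$, where $\Lambda^+$ is the pseudoinverse.

**Theorem 4.2 (Curvature Memory).** *Under Assumption 4.1 there is a scalar $T>0$ such that the solution of (3) on the historical task, from any block-diagonal $G(0)\succ0$, satisfies*

$$G(\tau)^{-1}\longrightarrow\Lambda/T\qquad(\tau\to\infty).$$

For $k=1$ and $H\succ0$, the limit reads

$$\frac{W^\top W}{m}=TH^{-1},\qquad K=T\Big(H^{-1}+\frac{I}{\operatorname{tr}H}\Big). \tag{4}$$

The first identity says that $W^\top/\sqrt m=\sqrt T\,H^{-1/2}O$ for some $O$ with orthonormal rows. Up to scale, this is the full-information shape of [9]. The second says that subsequent learning is almost natural-gradient descent in the metric of the *old* task. The extra term $I/\operatorname{tr}H$ comes from the head and is always dominated by $H^{-1}$. The hyperparameters affect only $T$, which cancels in the projection $\Pi^K$.

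### 4.2 Quantifying the Gap to the Oracle

Let the historical task be a least-squares task with any $\Sigma\ne0$, possibly singular. Define its effective rank and the associated constant by

$$r=\frac{\operatorname{tr}\Sigma}{\|\Sigma\|_{\rm op}}\ge1,\qquad c_\star=1+\frac{k^2}{4r(r+k)}.$$

Train on this task for $\lfloor\tau m^2\rfloor$ steps. Then train on an arbitrary incoming task for $n_m$ steps, where $n_m/m\to\infty$ and $n_m/m^2\to0$. Call the final predictor $M_{\rm end}$.

**Theorem 4.3 (Near-Oracle Retention).** *Suppose Assumption 4.1 holds. For every $\tau>0$, both the historical loss at the switch and $f(M_{\rm end})$ tend to zero in probability. For every $\varepsilon>0$,*

$$\lim_{\tau\to\infty}\ \limsup_{m\to\infty}\ \mathbb P\big(\mathcal L(M_{\rm end})>c_\star\,\mathrm{OPT}+\varepsilon\big)=0. \tag{5}$$

*We have $c_\star\le9/8$ whenever $r\ge k$, and hence for every pair of scalar-output tasks. For $k=1$, no smaller constant makes (5) hold for all pairs of tasks.*

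The tasks may overlap or conflict in any way. When they conflict, ZO pays at most $c_\star$ times the unavoidable cost, and $c_\star=1+O(k^2/r^2)$ at high effective rank. When they have a common minimizer, $\mathrm{OPT}=0$. ZO then solves both after one visit to each, with no orthogonality assumption.

### 4.3 When Training Stops Early

If $\Sigma\succ0$, Theorem 3.1 gives the deterministic limiting path

$$M(x)=Y_2+e^{-xh_*KH_2}(Y_1-Y_2),\qquad x\ge0,$$

where tasks 1 and 2 are the historical and incoming tasks. This whole path stays near the oracle's stability–plasticity frontier.

**Theorem 4.4 (Retention at Every Plasticity Level).** *In the setting of Theorem 4.3 with $\Sigma\succ0$,*

$$\mathcal L(M(x))\le\tfrac32\big(1+k/r+o(1)\big)\,\mathrm{OPT}\big(f(M(x))\big)\qquad(\tau\to\infty).$$

*The $o(1)$ term is uniform in $x$ and in the incoming task.*

For a scalar output the limiting factor is at most $3$.

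### 4.4 When Smoothing Is Removed

**Corollary 4.5 (Separation from FO and from Zero-Smoothing Shaping).** *Replace the algorithm by stochastic gradient descent (SGD) with step $h/m$, or by (2) with $\mu=0$ and the fixed rule. For every $\tau>0$, $M_{\rm end}$ is then asymptotically the Euclidean projection of the predictor at the switch onto the minimizers of $f$. On either instance in (1), $\mathcal L(M_{\rm end})\to\frac12$ in probability.*

Substituting (4) into the projection gives the ZO solution $(1,\mp2a/(3-a^2))$ on instance (1). Every learner below fits the incoming task exactly.

| Learner | Limiting historical loss |
|---|---|
| SGD, or zero-smoothing shaping | $\frac12$ |
| Finite-difference ZO | $\frac{1-a^2}{2}\Big(1+\frac{a^2(1-a^2)}{(3-a^2)^2}\Big)$ |
| Oracle | $\frac{1-a^2}{2}$ |

As $a\to1$, ZO's forgetting vanishes while SGD's is unchanged. The finite-smoothing bias, which the exact-gradient method of [9] removes, is the term that records the curvature.

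## 5 From One Past Task to Streams and EWC

If each task lasts long enough to be fitted but not long enough to overwrite $G$, the weights average curvature across tasks. No task needs to be repeated.

**Corollary 5.1 (Memory of a Stream).** *Consider least-squares tasks whose pairs $(\Sigma_j,B_j)$ are bounded and whose running averages converge to $(\bar\Sigma,\bar B)$, with $\bar\Sigma\succ0$. Use the fixed rule, and suppose Assumption 4.1 holds for the averaged coefficients. Train on each of the first $\lfloor\tau/\delta\rfloor$ tasks for slow time $\delta$. Let $K$ be the limit of the tangent kernel as $m\to\infty$, then $\delta\to0$, then $\tau\to\infty$.*

*This limit exists. For every predictor $M$ and incoming task $f$, the adaptation $\Delta=\Pi^K(M)-M$ satisfies*

$$\langle\Delta,\Delta\bar\Sigma\rangle\le c_\star\min\{\langle\Delta',\Delta'\bar\Sigma\rangle:f(M+\Delta')=0\},$$

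*with $c_\star$ computed from $\bar\Sigma$.*

The left side is the mean squared change in predictions over the whole history, which is twice the quadratic damage studied in [9].

The architecture determines how much of the curvature is stored. A *diagonal network* has $k=d$ and losses that depend only on the coefficients $M_{ll}$.

**Corollary 5.2 (Implicit Elastic Weight Consolidation).** *In a diagonal network, let the historical loss have Hessian $\Sigma$ in these coefficients, with every $\Sigma_{ll}>0$. Suppose Assumption 4.1 holds, and let $K=\lim_{\tau\to\infty}K_{G(\tau)}$. Then $\Pi^K$ changes the coefficients by the vector $\Delta$ that minimizes $\sum_l\Sigma_{ll}\Delta_l^2$ subject to fitting the incoming task.*

This is the diagonal Fisher penalty of EWC [1], in the limit of small penalty strength.

## 6 Conclusion

In a wide factorized block, finite-difference ZO training writes inverse curvature into the weights. At matched plasticity this brings forgetting within a sharp constant of the best possible, which no curvature-agnostic rule can achieve.

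The scope has four limits.

- The theory covers quadratic losses on two trainable linear layers. It does not cover trainable layers separated by a ReLU, and we report no experiments.
- The ratio does not depend on conditioning, but the required width and training time may. Low-rank adapters with $m<d$ are outside the limit.
- The protected task must itself have been trained by ZO, and predictions diffuse in directions that its loss does not see.
- Theorem 4.2 also applies to the incoming task, so staying on it for order $m^2$ steps begins to replace the stored curvature.

## Appendix A. Related Work and Positioning

**Retention geometry.** The methods in [1–5] compute and store old-task geometry explicitly. Evron et al. [15] analyze continual linear regression by gradient descent as a sequence of Euclidean projections. Theorem 3.1 keeps the projection picture, but with a metric that the optimizer learns as a side effect.

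**Zeroth-order dynamics.** Each term of (3) has a precedent. Zhang et al. [11] show that finite smoothing penalizes the trace of the Hessian, and that it balances a scalar factorization in the small-step limit. Our contraction term is that effect. Hoy et al. [12] describe the isotropic diffusion of evolution strategies on fixed quadratic landscapes. Kernel descriptions of ZO learning appear in [13, 14]. To our knowledge, the equilibrium of the two effects in the tangent kernel and the resulting oracle guarantee are new. They do not contradict [9], whose one-step comparison holds the parameter-space geometry fixed.

**Noise and whitening.** It is classical that isotropic noise in a quadratic potential has stationary covariance proportional to the inverse Hessian; see [16]. The link between whitened layers and natural gradients is used in [17]. Feng and Tu [18] relate SGD fluctuations to flatness and use flatness in an explicit continual-learning constraint. Drift under SGD in two-layer linear networks is studied in [19].

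**Proof methods.** Separating fast fitting from slow motion near the minimizers is in the spirit of [20], and tracking summary statistics is in the spirit of [21]. Lemma B.2 is the classical Kantorovich bound for least squares with misspecified weights.

## Appendix B. Proofs

We prove the agnostic bound first, then the limiting dynamics, their equilibrium and the retention bounds.

### B.1 Proof of Proposition 2.1

The feasible predictors are $(1,M_2)$, so $\mathrm{OPT}=(1-a^2)/2$ for either sign. The rule's output has the same law for both signs, and $\frac12(\mathcal L_++\mathcal L_-)=\frac12(1+M_2^2)\ge\frac12$. Finally, $1/(1-a^2)=(\kappa+1)^2/4\kappa$. ∎

### B.2 A One-Step Lemma

Write $E=M-Y$ and $R=HE=\nabla\ell(M)$. Since each $H_\xi\succeq0$, we have $\ker H\subseteq\ker H_\xi$. Since $\ell_\xi$ is bounded below, $n_\xi\in\operatorname{range}H_\xi$. Hence every $\ell_\xi$ is invariant under translation by $\ker H$, and

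$$|\nabla\ell_\xi(M)-n_\xi|\le c|R|,\qquad 0\preceq B^\flat\preceq c\Lambda,\qquad c^{-1}\ell\le|R|^2\le c\,\ell. \tag{6}$$

Fix $\beta>1$, a compact interval $\mathcal I\subset(0,\infty)$ and $\rho\ge1$. Let $\mathcal G$ be the set of block-diagonal $G$ with $\beta^{-1}I\preceq G\preceq\beta I$. In B.2 and B.3, the constants $c,c'>0$ may depend on the fixed data, $\beta$ and $\mathcal I$, but not on $\rho$ or $m$. A subscript $\rho$ permits dependence on $\rho$. The symbol $\delta$ denotes a one-step increment, and $\|\cdot\|_n$ is the $L^n$ norm.

**Lemma B.1 (One-Step Moments).** *Condition on a state with $G\in\mathcal G$, $h_t\in\mathcal I$ and $|M|\le\rho$. For $m\ge m_0(\rho)$ and each fixed $n$,*

$$\|D_i\|_n\le c_n(1+|R|),\qquad \mathbb ED_i^2=u(G)+O_\rho(|R|+m^{-1/2}), \tag{7}$$

$$\|\delta M\|_4\le\frac{c(1+|R|)}{m},\qquad \Big|\mathbb E\,\delta M+\frac{h_t}{m}K_GR\Big|\le\frac{c(1+|M|+|R|^2)}{m^2}, \tag{8}$$

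$$\|\delta G\|_4\le c_\rho m^{-3/2},\qquad m^2\,\mathbb E\,\delta G=\Phi(G,h_t)+O_\rho(|R|+m^{-1/2}). \tag{9}$$

*Proof.* For one direction $z=(Z_V,Z_W)$, put

$$L=\frac{Z_V^\top W+V^\top Z_W}{\sqrt m},\qquad Q=\frac{Z_V^\top Z_W}{\sqrt m}.$$

Then $M(\theta\pm\mu z)=M\pm\mu L+\mu^2Q$. Because $\ell_\xi$ is quadratic, we have exactly

$$D=\langle\nabla\ell_\xi(M)+\mu^2H_\xi Q,\,L\rangle+\sigma\zeta. \tag{10}$$

The matrix $L$ is centered Gaussian with covariance $K_G$, and each moment of $Q$ is bounded uniformly in $m$. This gives the first part of (7).

Choose a rank-$(k+d)$ orthogonal projector $P_\theta$ on $\mathbb R^m$ whose range contains the columns of $V$ and $W$. Let $Q'=Z_V^\top(I-P_\theta)Z_W/\sqrt m$. Then $\|Q-Q'\|_4\le cm^{-1/2}$. Moreover, $Q'$ is centered, is independent of $L$, and has covariance $(1-\frac{k+d}m)I$.

In (10), replace $Q$ by $Q'$ and $\nabla\ell_\xi(M)$ by $n_\xi$. By (6), this changes $D$ by at most $c(|R|+m^{-1/2})$ in $L^2$. The new variable has second moment $u(G)+O(1/m)$, which completes (7).

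Let $U=(U_V,U_W)=q^{-1}\sum_iD_iz_i$ and $\eta=h_t/m$. In $\mathbb E[\langle HQ,L\rangle Z_W]$, the part of $L$ containing $Z_W$ gives a term that is odd in $Z_V$ and vanishes. The other part has $(n,l)$ entry $m^{-1}\sum_{a,l'}H_{al,al'}W_{nl'}$. Together with the symmetric calculation for $Z_V$, this gives

$$\mathbb EU_W=\frac{VR}{\sqrt m}+\frac{\mu^2}{m}WH_{\rm in},\qquad \mathbb EU_V=\frac{WR^\top}{\sqrt m}+\frac{\mu^2}{m}VH_{\rm out}. \tag{11}$$

The predictor increment is

$$\delta M=-\frac\eta q\sum_iD_iL_i+\frac{\eta^2}{\sqrt m}U_V^\top U_W.$$

By (11), the first term has mean $-\eta[K_GR+\frac{\mu^2}m(H_{\rm out}M+MH_{\rm in})]$. Its $L^4$ norm is at most $c(1+|R|)/m$. Each $Z_{V,i}^\top Z_{W,i'}/\sqrt m$ has bounded moments, so Hölder's inequality bounds the second term by $c(1+|R|)^2/m^2$ in $L^4$. This proves (8).

Finally,

$$\delta C=-\frac\eta m(W^\top U_W+U_W^\top W)+\frac{\eta^2}{m}U_W^\top U_W.$$

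The first term is $O_\rho(m^{-3/2})$ in $L^4$, since $\|W^\top Z_W\|_8\le c\sqrt m$. By (11), its mean is

$$-\frac{h_t}{m^2}\big[M^\top R+R^\top M+\mu^2(CH_{\rm in}+H_{\rm in}C)\big].$$

In every $L^n$ we have $Z_{W,i}^\top Z_{W,i'}/m=\mathbf 1_{i=i'}I+O(m^{-1/2})$. The second term is therefore $O_\rho(m^{-2})$ in $L^4$, with mean $\eta^2[q^{-1}\mathbb E[D^2]\,I+O_\rho(m^{-1/2})]$. Using (7), and repeating the argument for $A$, proves (9). ∎

### B.3 Proof of Theorem 3.1

**The limiting equation.** For the fixed rule, (3) is affine. On each task, variation of constants gives $G(\tau)\succeq e^{-h\mu^2\tau\Lambda}G(0)e^{-h\mu^2\tau\Lambda}\succ0$, with time measured from the start of that task.

For the normalized rule, the source term equals $(h^2/q)I$, so $\operatorname{tr}G$ grows at most linearly. Also $u(G)\ge2\lambda_{\min}(G)\operatorname{tr}B$, and $\operatorname{tr}B>0$. A unit eigenvector $v$ for the least eigenvalue thus satisfies $v^\top\dot Gv\ge h^2/q-c\sqrt{\lambda_{\min}(G)}$, which keeps that eigenvalue away from zero.

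In both cases we can choose $\beta$ so that $2\beta^{-1}I\preceq G(\tau)\preceq\frac\beta2I$ on the whole time horizon.

For the normalized rule, choose an interval $[u_-,u_+]\subset(0,\infty)$ that contains $1$ and every $u_j(G)$ with $G\in\mathcal G$. Let $S$ be the first step at which $G_t\notin\mathcal G$, or $|M_t|>\rho$, or (for that rule) $\hat u_t\notin[u_-/2,2u_+]$. Let $t_{\rm end}=O(m^2)$ be the final step and $S'=S\wedge t_{\rm end}$. Lemma B.1 applies at all steps before $S$.

**The predictor stays bounded.** Using a cutoff, choose a smooth operator-valued function $\phi(G)$ that equals $K_G^{-1}$ on $\mathcal G$, has bounded first and second derivatives, and satisfies $c^{-1}I\preceq\phi\preceq cI$ everywhere. Put $\Psi=\langle E,\phi(G)E\rangle$. Before $S$,

$$\delta\Psi=2\langle K_G^{-1}E,\delta M\rangle+\langle\delta M,K_G^{-1}\delta M\rangle+\langle E+\delta M,\delta\phi\,(E+\delta M)\rangle.$$

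Taylor's theorem and (9) give $|\mathbb E\,\delta\phi|\le m^{-2}[c+c_\rho(|R|+m^{-1/2})]$. Terms containing both $\delta\phi$ and $\delta M$ have mean $O_\rho(m^{-5/2})$. With (8), we obtain

$$\mathbb E\,\delta\Psi\le-\frac{4h_t}{m}\ell+\frac{c}{m^2}(1+\Psi)+\frac{c_\rho}{m^2}\big(|R|+m^{-1/2}\big).$$

By (6), $c_\rho m^{-2}|R|-4h_t\ell/m\le c_\rho m^{-3}$. Hence $\mathbb E\,\delta\Psi\le cm^{-2}(1+\Psi)$ for large $m$, with $c$ independent of $\rho$.

On every task, $1+\Psi$ is comparable to $1+|M|^2$, and $\mathbb E|M_0|^2=kd$. Iterating over the finitely many tasks gives $\mathbb E|M_{S'}|^2\le c$. Thus

$$\mathbb P(|M_{S'}|>\rho)\le c/\rho^2. \tag{12}$$

**The residual is small.** By (6) and (8), before $S$,

$$\mathbb E\,\delta\ell\le-\frac{h_t}m\langle R,K_GR\rangle+\frac{c_\rho}{m^2}\le-\frac{c'}{m}\ell+\frac{c_\rho}{m^2}.$$

For $t_{j-1}\le t\le t_j$ this gives the first bound below, and summing it gives the second:

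$$\mathbb E[\ell_j(M_t)\mathbf 1_{t<S}]\le c_\rho\big(e^{-c'(t-t_{j-1})/m}+m^{-1}\big),\qquad \mathbb E\sum_{t<S'}|R_t|^2\le c_\rho m. \tag{13}$$

**The Gram matrix follows its drift.** Sum (9) over time. By Doob's inequality, the martingale part is uniformly $O_P(m^{-1/2})$. By (13) and Cauchy–Schwarz, so is $m^{-2}\sum_{t<S'}|R_t|$. Writing $j(s)$ for the task at step $s$, we get, uniformly in $t\le S'$,

$$G_t=G_0+m^{-2}\sum_{s<t}\Phi_{j(s)}(G_s,h_s)+O_P(m^{-1/2}). \tag{14}$$

In particular, $|G_t-G_s|\le c|t-s|/m^2+O_P(m^{-1/2})$ uniformly in $s,t\le S'$.

**The normalizer tracks the variance.** For the normalized rule, put $w_{ts}=\alpha(1-\alpha)^{t-1-s}$. Then $\hat u_t$ equals $(1-\alpha)^t$ plus the $w_{ts}$-weighted sum of the earlier values of $q^{-1}\sum_iD_i^2$.

Subtract the conditional means of these values and stop at $S$. By (7) and Burkholder's inequality, the resulting weighted martingale sum has fourth moment at most $c_\rho(\sum_sw_{ts}^2)^2\le c_\rho m^{-3}$. A union bound over the $O(m^2)$ values of $t$ shows that it is uniformly $o_P(1)$. Furthermore,

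$$\sum_{s<t}w_{ts}|R_s|\le\Big(\alpha\sum_{s<S'}|R_s|^2\Big)^{1/2}=O_P(m^{-1/4}),\qquad \sum_{s<t}w_{ts}|G_s-G_t|=O_P(m^{-1/2}).$$

Therefore, uniformly in $t\le S'$,

$$\hat u_t=(1-\alpha)^t+\sum_{s<t}w_{ts}\,u_{j(s)}(G_t)+o_P(1).$$

The main term is a convex combination, and $G_t$ is within $o_P(1)$ of $\mathcal G$ even at $t=S'$. So the probability that $\hat u$ triggers the stopping time tends to zero. For $t\le S'$ with $t_{j-1}\le t\le t_j$, we also have

$$|\hat u_t-u_j(G_t)|\le c(1-\alpha)^{t-t_{j-1}}+o_P(1). \tag{15}$$

Since $1/\alpha=o(m^2)$, replacing $h_s$ in (14) by $\bar h$ evaluated at $G_s$ costs $o_P(1)$.

**Parts 1 and 2.** The drift in (3) is Lipschitz on $\mathcal G$, and $G_0\to I$. Gronwall's inequality gives $\max_{t\le S'}|G_t-G(t/m^2)|\to0$. Hence the probability that $G$ triggers the stopping time also tends to zero. By (12), $\limsup_m\mathbb P(S\le t_{\rm end})\le c/\rho^2$. Letting $\rho\to\infty$ proves part 1, and (13) then proves part 2. For the same reason, it suffices to prove the remaining parts for the stopped process.

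**Part 3.** Let $J(G)$ be the $K_G^{-1}$-orthogonal projector onto $\ker H_j$, extended outside $\mathcal G$ by a smooth cutoff. On $\mathcal G$,

$$J(G)K_GH_j=0,\qquad \Pi_j^{K_G}(M)=Y_j+J(G)E.$$

We have $\delta(JE)=J\,\delta M+\delta J\,E+\delta J\,\delta M$, and $J$ annihilates the leading drift in (8). So $\delta(JE)$ has conditional mean $O_\rho(m^{-2})$ and $L^2$ norm $O_\rho(m^{-1})$. Over $n_m$ steps, $JE$ changes by $O_P(n_m/m^2+\sqrt{n_m}/m)=o_P(1)$.

At the end of these steps, $|(I-J)E|\le c|R|=o_P(1)$ by (13). The final value of $E$ is therefore the initial value of $JE$, up to $o_P(1)$. Part 1 lets us replace $K_{G_t}$ by $K$.

**Part 4.** During $O(m)$ steps, $G$ changes by $o_P(1)$ and $\hat u$ changes by $O_P(\alpha m)=o_P(1)$. By (15), $h_s=h_*+o_P(1)$ throughout these steps. By (8), $E$ then follows the Euler scheme with step $1/m$ for $\dot E=-h_*KH_jE$. The accumulated drift error is $o_P(1)$, and the martingale error is $O_P(m^{-1/2})$. Gronwall's inequality completes the proof. ∎

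### B.4 Proof of Theorem 4.2

Change time by $ds=\bar h\mu^2d\tau$. Let $\psi(u)=hu/(2q\mu^2)$ for the fixed rule and $\psi(u)=h\sqrt u/(2q\mu^2)$ for the normalized rule. With $T(s)=\psi(u(G(s)))$, equation (3) becomes $dG/ds=-(\Lambda G+G\Lambda)+2T(s)I$. Thus

$$G(s)=e^{-s\Lambda}G(0)e^{-s\Lambda}+G^\circ(s),\qquad G^\circ(s)=\int_0^s2T(s')e^{-2(s-s')\Lambda}\,ds'. \tag{16}$$

Substituting into $u$ gives the scalar equation

$$T(s)=\psi\Big(\sigma^2+b(s)+\int_0^sw(s-s')T(s')\,ds'\Big), \tag{17}$$

where $b(s)=\operatorname{tr}(B^\flat e^{-s\Lambda}G(0)e^{-s\Lambda})$ and $w(s)=2\operatorname{tr}(B^\flat e^{-2s\Lambda})$. The matrix $B^\flat$ is nonzero because $\mu>0$, and it vanishes on $\ker\Lambda$ by (6). Hence $b$ and $w$ are positive and decay exponentially, and $\omega:=\int_0^\infty w=\operatorname{tr}(B^\flat\Lambda^+)$.

**Upper bound.** The running maximum $\hat T$ of $T(\cdot)$ satisfies $\hat T\le\psi(\sigma^2+\sup b+\omega\hat T)$. Under Assumption 4.1, the right side is either sublinear in $\hat T$ or affine with slope below one. So $T(\cdot)$ is bounded. It follows that $\bar h$ is bounded below, and $s\to\infty$ as $\tau\to\infty$.

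**Lower bound.** For the fixed rule, $T(s)\ge\psi(\sigma^2)>0$. For the normalized rule, $T(\cdot)$ is positive and continuous. If its minimum over $[0,s]$ is attained at some $s'\ge1$, then (17) gives

$$T(s')\ge\psi\Big(T(s')\int_0^1w\Big)=c\sqrt{T(s')}.$$

Hence $\inf_sT(s)\ge\min\{c^2,\min_{[0,1]}T(\cdot)\}>0$.

**Convergence.** The increasing function $\Gamma(y)=\psi(\sigma^2+\omega y)$ has a unique positive fixed point $T$. It satisfies $\Gamma(y)>y$ on $(0,T)$ and $\Gamma(y)<y$ on $(T,\infty)$. Let $T_-$ and $T_+$ be the lower and upper limits of $T(s)$. Equation (17) gives $T_+\le\Gamma(T_+)$ and $T_-\ge\Gamma(T_-)$. Since $0<T_-\le T_+<\infty$, both equal $T$.

On an eigenspace of $\Lambda$ with eigenvalue $\lambda$, the operator $G^\circ(s)$ now tends to $T/\lambda$ if $\lambda>0$, and to infinity if $\lambda=0$. Therefore $(G^\circ)^{-1}\to\Lambda/T$ and $(G^\circ)^{-1/2}e^{-s\Lambda}\to0$. By (16), $G=(G^\circ)^{1/2}(I+o(1))(G^\circ)^{1/2}$, and the theorem follows. ∎

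### B.5 A Projection Lemma

**Lemma B.2 (Projection in a Nearby Metric).** *Let $K,H'\succ0$, and suppose $K^{1/2}H'K^{1/2}$ has condition number at most $\chi$. Let $\Delta$ minimize $\langle\Delta,K^{-1}\Delta\rangle$ on an affine subspace. Then every $\Delta'$ in that subspace satisfies*

$$\langle\Delta,H'\Delta\rangle\le\frac{(\chi+1)^2}{4\chi}\langle\Delta',H'\Delta'\rangle.$$

*Proof.* Change coordinates so that $K=I$, and assume $\Delta\ne0$. Optimality gives $\langle\Delta,\Delta'\rangle=|\Delta|^2$. By Cauchy–Schwarz,

$$|\Delta|^4\le\langle\Delta',H'\Delta'\rangle\langle\Delta,H'^{-1}\Delta\rangle.$$

The Kantorovich inequality [22] states that $\langle\Delta,H'\Delta\rangle\langle\Delta,H'^{-1}\Delta\rangle\le\frac{(\chi+1)^2}{4\chi}|\Delta|^4$. Combining the two inequalities proves the lemma. ∎

### B.6 Proof of Theorem 4.3

The two fitting claims follow from parts 2 and 3 of Theorem 3.1. Write $H=H_1$, $K=K_{G(\tau)}$, $\Pi=\Pi_2^K$ and $|X|_H^2=\langle X,HX\rangle$. Let $P_0$ be the orthogonal projector onto $\ker H$. Constants in this proof are uniform over large $\tau$.

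**The kernel spectrum.** Since $G(0)=I$, (16) shows that $G(\tau)$ is a function of $\Lambda$. Denote its value at the eigenvalue $\lambda$ by $g_\lambda$. Then $g_\lambda\to T/\lambda$ for $\lambda>0$, and $g_0\to\infty$.

On the eigenspace of $H$ with eigenvalue $\lambda$, the kernel $K$ is the scalar $g_{\operatorname{tr}\Sigma}+g_{k\lambda}$. For $\lambda>0$, the corresponding eigenvalue of $KH$ tends to

$$\frac Tk\Big(1+\frac{k\lambda}{\operatorname{tr}\Sigma}\Big)\in\frac Tk\,[1,\chi],\qquad\chi=1+\frac kr. \tag{18}$$

On $\ker H$, the kernel is the scalar $\nu=g_{\operatorname{tr}\Sigma}+g_0\to\infty$. Note that $(\chi+1)^2/4\chi=c_\star$.

**Splitting the error.** At the switch, $M_{t_1}=Y_1+N+o_P(1)$, where $N=P_0(M_{t_1}-Y_1)$. Let $J$ be the linear part of $\Pi$. Since $|N|_H=0$, Theorem 3.1 gives

$$|M_{\rm end}-Y_1|_H\le|\Pi(Y_1)-Y_1|_H+|(I-J)N|_H+o_P(1). \tag{19}$$

**The first term.** Let $M^\star$ attain $\mathrm{OPT}$, and put $H'=H+\frac{T}{k\nu}P_0$. By (18), $K^{1/2}H'K^{1/2}$ has condition number at most $\chi+o(1)$. Lemma B.2 yields

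$$|\Pi(Y_1)-Y_1|_H^2\le(c_\star+o(1))\Big(2\,\mathrm{OPT}+\frac{T}{k\nu}|M^\star-Y_1|^2\Big)=2c_\star\mathrm{OPT}+o(1).$$

If $\Sigma\succ0$, then $N=0$ and (5) follows.

**The second term, for singular $\Sigma$.** Let $\mathcal X=\operatorname{range}H_2$. We have $(I-J)N=Kz$ for some $z\in\mathcal X$, and

$$\langle z',Kz\rangle=\langle z',N\rangle\qquad\text{for all }z'\in\mathcal X.$$

Taking $z'=z$ gives $\nu|P_0z|^2\le|P_0z||N|$.

Write $z=z_0+z_1$, where $z_0\in\mathcal X\cap\operatorname{range}H$ and $z_1$ lies in the orthogonal complement of that subspace within $\mathcal X$. The projector $P_0$ is injective on this fixed complement, so $|z_1|\le c|P_0z|\le c|N|/\nu$.

Taking $z'=z_0$ gives $\langle z_0,Kz_0\rangle=-\langle Kz_0,z_1\rangle$. On $\operatorname{range}H$ the kernel is bounded above and below, so $|z_0|\le c|z_1|$. Consequently,

$$|(I-J)N|_H=|Kz|_H\le c|z|\le c|N|/\nu. \tag{20}$$

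It remains to bound $N$. Let $P$ project $\mathbb R^d$ onto $\ker\Sigma$, so that $P_0X=XP$. By the invariance noted in B.2, the historical mini-batch losses depend only on $V$ and $W(I-P)$.

Condition on all randomness up to the switch except $W_0P$ and the matrices $Z_WP$. This determines every $D_i$, $h_t$ and $V_t$. The rows of $W_{t_1}P$ are then independent with law $\mathcal N(0,vP)$, where

$$v=1+\sum_{t<t_1}\Big(\frac{h_t}{mq}\Big)^2\sum_iD_{t,i}^2.$$

The law of large numbers gives $\operatorname{tr}(PC_{t_1})/v\to\operatorname{rank}P$. Comparing with Theorem 3.1 shows that $v\to g_0\le\nu$ in probability. The conditional mean of $|M_{t_1}P|^2$ is $v\operatorname{tr}(A_{t_1})\operatorname{rank}P$, which is at most $c\nu+o_P(1)$. The conditional Markov inequality now gives

$$\limsup_{m\to\infty}\mathbb P(|N|>\nu^{3/4})\le c\nu^{-1/2}.$$

Outside this event, (20) is at most $c\nu^{-1/4}$. Substituting into (19) and letting $\tau\to\infty$ proves (5).

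**Sharpness.** Take $k=1$, $Y_1=0$ and a full-batch historical task with $\Sigma=\gamma\operatorname{diag}(1,\epsilon)$. A small enough $\gamma>0$ ensures the step-size condition for the fixed rule. Let $K$ be the limit in (4), and put $y=K^{-1/2}(1,1)$ and $f(M)=\frac12(\langle y,M\rangle-1)^2$.

Then $\Pi(0)=Ky/\langle y,Ky\rangle$ and $\mathrm{OPT}=1/(2\langle y,H^{-1}y\rangle)$. If $e_1,e_2$ are the eigenvalues of $KH$, then

$$\frac{\mathcal L(\Pi(0))}{\mathrm{OPT}}=\frac{(e_1+e_2)^2}{4e_1e_2},\qquad \frac{e_1}{e_2}=\frac{2+\epsilon}{1+2\epsilon}.$$

The ratio tends to $9/8$ as $\epsilon\to0$. ∎

### B.7 Proof of Theorem 4.4

Choose affine coordinates in which $Y_1=0$, $K=I$ and $H_2$ is diagonal with entries $\lambda_i\ge0$. Let $y_i$ be the coordinates of $Y_2$, and put $x_i=xh_*\lambda_i$. Then $M(x)_i=y_i(1-e^{-x_i})$.

If $f(M')\le f(M(x))$, then $\sum_ix_i(M'_i-y_i)^2\le\sum_ix_iy_i^2e^{-2x_i}$. Minimizing each summand below over $M'_i$ gives

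$$|M'|^2\ge\sum_i\big[M_i'^2+x_i(M'_i-y_i)^2-x_iy_i^2e^{-2x_i}\big]\ge\sum_iy_i^2\Big[\frac{x_i}{1+x_i}-x_ie^{-2x_i}\Big].$$

For $s>0$ we have the identity

$$\frac{s}{1+s}-se^{-2s}=(1-e^{-s})^2\Big[1-\frac1{1+s}\Big(1-\frac{s}{e^s-1}\Big)^2\Big].$$

Since $\frac{s}{e^s-1}+\frac s2=\frac s2\coth\frac s2\ge1$, we have $0\le1-\frac s{e^s-1}\le\min(1,s/2)$. The last bracket is therefore at least $2/3$, and $|M(x)|^2\le\frac32|M'|^2$.

In these coordinates, $\mathcal L$ is a quadratic form whose condition number is at most $1+k/r+o(1)$, by (18). Converting the norm bound to $\mathcal L$ and minimizing over $M'$ proves the theorem. ∎

### B.8 Proof of Corollary 4.5

For $\mu=0$, the right side of (3) is a multiple of $I$. So $G(\tau)$ and $K$ are scalar, and $\Pi^K$ is Euclidean.

For SGD, write $R_\xi=\nabla\ell_\xi(M)$. Direct expansion gives

$$\delta M=-\frac hmK_GR_\xi+\frac{h^2}{m^3}R_\xi M^\top R_\xi,\qquad \delta C=-\frac h{m^2}(M^\top R_\xi+R_\xi^\top M)+\frac{h^2}{m^3}R_\xi^\top AR_\xi,$$

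and similarly for $A$. Thus (8) and (9) hold with $\Phi=0$. For fixed steps, these are the only properties of the update used in B.3. Theorem 3.1 therefore holds with $G(\tau)=I$.

On instance (1), the predictor at the switch tends to $0$. Its Euclidean projection is $(1,0)$, which has historical loss $\frac12$. ∎

### B.9 Proof of Corollary 5.1

For fixed $\delta$ and $\tau$ there are finitely many tasks, so Theorem 3.1 applies. Equation (3) takes the form $\dot G_\delta=\mathcal A_\delta(\tau)G_\delta+(h^2\sigma^2/q)I$. The operators $\mathcal A_\delta$ are uniformly bounded and depend linearly on the current $(\Sigma_j,B_j)$.

Let $\bar{\mathcal A}$ and $\bar G$ be the operator and the solution for the averaged coefficients. Convergence of the running averages gives $\int_0^\tau(\mathcal A_\delta-\bar{\mathcal A})\to0$ uniformly on bounded intervals. Now

$$G_\delta(\tau)-\bar G(\tau)=\int_0^\tau\mathcal A_\delta(G_\delta-\bar G)+\int_0^\tau(\mathcal A_\delta-\bar{\mathcal A})\bar G.$$

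The last integral tends to zero uniformly on bounded intervals, by integration by parts. Gronwall's inequality gives $G_\delta\to\bar G$.

The argument of B.4 applies to the averaged coefficients and yields $\bar G\to T\bar\Lambda^{-1}$. The limiting kernel thus satisfies (18) with $\bar\Sigma$ in place of $\Sigma$, and Lemma B.2 gives the claim. ∎

### B.10 Proof of Corollary 5.2

Here $H_{al,bl'}=\mathbf 1_{a=l}\mathbf 1_{b=l'}\Sigma_{ab}$. Both partial traces equal $\operatorname{diag}(\Sigma_{11},\dots,\Sigma_{dd})$. By Theorem 4.2, the limiting kernel multiplies entry $(a,l)$ by $T/\Sigma_{aa}+T/\Sigma_{ll}$.

The incoming task constrains only the diagonal entries. The projection therefore leaves the other entries unchanged and minimizes $\frac1{2T}\sum_l\Sigma_{ll}\Delta_l^2$ over the changes that fit the task. ∎
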